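# Sparse Recovery by Smoothed $\ell^0$ (SL0): A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten proved that the SL0 algorithm, with explicit parameters and finitely many iterations, recovers every sufficiently sparse vector from noisy measurements. Their proof follows the maximizers of a sequence of locally concave functions. We prove the same theorem, with the same parameters and error bound, from one inequality that bounds the cost by its projected gradient. No Hessian, region of concavity or maximizer is needed, and noise is a single extra term. The argument also relaxes the sparsity condition $(2+2\gamma)k<n_0$ to $(2+\gamma)k<n_0$, and it allows just one gradient step per value of the smoothing parameter.

**Index Terms:** compressed sensing, sparse decomposition, smoothed $\ell^0$, graduated non-convexity, Polyak–Łojasiewicz inequality.

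## I. Introduction

Compressed sensing, sparse source separation and overcomplete signal decomposition all require sparse solutions of underdetermined linear systems. One is given an $n\times m$ matrix $A$, with $m>n$, and a vector

$$x=As_0+\nu,\qquad \|s_0\|_0\le k,\qquad \|\nu\|\le\epsilon, \tag{1}$$

and wishes to estimate $s_0$. Here $\|\cdot\|_0$ counts nonzero entries and $\|\cdot\|$ is the Euclidean norm.

The SL0 algorithm [1] replaces $\|s\|_0$ by a smooth approximation of width $\sigma$. Its internal loop takes gradient steps on the feasible set $\{s:As=x\}$, and its external loop reduces $\sigma$. Since the approximation is not convex, the difficulty is to show that the iterates are never trapped far from $s_0$.

This was settled in [2], whose analysis culminates in its Theorem 6. That proof establishes concavity on a level set, convexity and a diameter bound for that set, continuity estimates in $s$ and in $\sigma$, two-sided eigenvalue bounds for the Hessian, and contraction toward the maximizer. It then combines these through several intermediate thresholds. We know of no other proof of that theorem.

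Several later works are related. Sadeghi and Babaie-Zadeh [3] interpret SL0 as thresholding followed by projection, and apply the general convergence theory of nonconvex proximal methods. Chen and Gu [4] prove recovery for a fixed weakly convex penalty by comparing the iterates directly with $s_0$. Continuation schemes whose iterates stay sparse are analyzed for penalized regression in [5], [6]. The principle that a restricted lower eigenvalue can absorb the concavity of a penalty appears in [6]–[8].

### A. Overview of the Argument

We show that a feasible point of moderate cost satisfies

$$\text{cost}\ \le\ \text{sparsity term}+\text{noise term}+\text{const}\cdot\|\text{projected gradient}\|^2 .$$

Each gradient step lowers the cost by a multiple of the last term. Hence the excess of the cost over the first two terms decays geometrically, which leaves room to reduce $\sigma$.

This use of a gradient inequality is due to Polyak [9]; see also [10]. From [2] we keep the idea of maintaining a bound on the cost as $\sigma$ decreases, and of turning it into an error bound by counting large entries. What is new is inequality (9) below, together with the fact that it alone controls the internal loop, even with the parameters of [2]. No cited result is used in the proofs.

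Section II proves convergence under three conditions on the parameters. Section III checks them for the parameters of [2], which completes the proof of the main theorem. Section IV records consequences that the proof does not need.

## II. Convergence Analysis

### A. Definitions

As in [2, Theorem 6], the rows of $A$ are orthonormal. Thus $\|A\|_2=1$, and $P=I_m-A^TA$ is the orthogonal projection onto the null space of $A$. For an index set $I$, the vector $w_I$ agrees with $w$ on $I$ and vanishes elsewhere.

**Definition 1.** Fix an integer $1\le n_0\le n$ and a number $\gamma>0$ such that

$$\|w_I\|^2\le\gamma\|w_{I^c}\|^2\qquad\text{whenever } Aw=0 \text{ and } |I|\le n_0. \tag{2}$$

The constant $\gamma(n_0)$ of [2] is the least such $\gamma$. Throughout, $M=n_0-k$.

**Remark 1.** If $h$ is supported on a set $I$ with $|I|\le n_0$, then

$$\|Ph\|^2\le\frac{\gamma}{1+\gamma}\|h\|^2. \tag{3}$$

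Indeed, by (2), $\|Ph\|^2=\langle (Ph)_I,h\rangle\le\sqrt{\gamma/(1+\gamma)}\,\|Ph\|\,\|h\|$.

**Definition 2.** For $g>0$, the even function $\phi$ and the odd function $\psi=\phi'/2$ are given for $t\ge0$ by

$$
\big(\phi(t),\psi(t)\big)=
\begin{cases}
(t^2,\ t), & t\le 1,\\[2pt]
\left(1+g-\dfrac{(1+g-t)^2}{g},\ \dfrac{1+g-t}{g}\right), & 1\le t\le 1+g,\\[6pt]
(1+g,\ 0), & t\ge 1+g.
\end{cases}
$$

The *cost* at width $\sigma$ is $E_\sigma(s)=\sum_i\phi(s_i/\sigma)$.

The spline objective of [2] is $F_{g,\sigma}=m-E_\sigma/(1+g)$. Its projected ascent step $s^+=s+\mu\sigma^2P\nabla F_{g,\sigma}(s)$ is therefore

$$s^+=s-\tau\sigma P\psi(s/\sigma),\qquad \tau=\frac{2\mu}{1+g}, \tag{4}$$

where $\psi$ acts entrywise. SL0 starts from $A^Tx$ and performs $\ell$ steps (4) at each width $\sigma_j=\sigma_1c^{j-1}$, $j=1,\dots,J$. Its last iterate is $s_{\rm out}$. All iterates are feasible, because $AP=0$.

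**Remark 2.** For real $t,d$ and $0<c\le1$,

$$\min(t^2,1)\le\phi(t)\le t^2, \tag{5}$$

$$\phi(t+d)\le\phi(t)+2\psi(t)d+d^2, \tag{6}$$

$$\phi(t/c)\le\phi(t)/c^2. \tag{7}$$

The function $\psi$ is continuous with slopes at most $1$, which gives (6) and the upper bound in (5). The lower bound holds because $\phi$ is nondecreasing in $|t|$. Since $\psi(t)/t$ is nonincreasing for $t>0$, we have $\psi(t/c)\le\psi(t)/c$ there, and integration gives (7).

### B. Bounding the Cost by Its Gradient

**Lemma 1.** *For all real $t$ and $z$,*

$$\phi(t)\le(1+g)\mathbf 1_{z\ne0}+(t-z)^2-\frac{g}{1+g}\big(t-z-\psi(t)\big)^2. \tag{8}$$

*Proof.* Definition 2 gives $\phi(t)+g\psi(t)^2=(1+g)\min(t^2,1)$. Adding $g\psi(t)^2$ to both sides thus turns (8) into

$$(1+g)\min(t^2,1)\le(1+g)\mathbf 1_{z\neq0}+\frac{\big(t-z+g\psi(t)\big)^2}{1+g}.$$

This is clear if $z\ne0$. If $z=0$, it follows from $|t+g\psi(t)|\ge(1+g)\min(|t|,1)$, which is an equality for $|t|\le1+g$ and is evident for larger $|t|$. ∎

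For $g>\gamma$, put

$$a=\frac{g-\gamma}{g(1+\gamma)}\in(0,1),\qquad\text{so that}\qquad \frac{\gamma}{1+\gamma}=(1-a)\frac{g}{1+g}.$$

**Lemma 2.** *Assume (1), (2) and $g>\gamma$. If $As=x$ and $E_\sigma(s)\le M$, then*

$$E_\sigma(s)\le(1+g)k+\frac{\epsilon^2}{\sigma^2}+\frac1a\|P\psi(s/\sigma)\|^2 \tag{9}$$

*and*

$$\|s-s_0\|\le\sqrt{1+\gamma}\,\big(\sqrt M\sigma+\epsilon\big)+\epsilon. \tag{10}$$

*Proof.* Dividing $s,s_0,x,\epsilon$ by $\sigma$, we may take $\sigma=1$. Put

$$e=s-s_0,\qquad v=\psi(s),\qquad h=e-v,\qquad I=\{i:|s_i|>1\}\cup\operatorname{supp}s_0 .$$

By (1), $\|Ae\|\le\epsilon$. By (5), $|I|\le M+k=n_0$. Outside $I$ we have $e_i=s_i=v_i$, so $h$ is supported on $I$. Convexity of the squared norm and (3) give

$$\|Pe\|^2=\|Pv+Ph\|^2\le\frac{\|Pv\|^2}{a}+\frac{\|Ph\|^2}{1-a}\le\frac{\|Pv\|^2}{a}+\frac{g}{1+g}\|h\|^2. \tag{11}$$

Summing (8) over the coordinates of $s$ and $s_0$, and using $\|e\|^2=\|Ae\|^2+\|Pe\|^2$, we get

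$$E_1(s)\le(1+g)k+\epsilon^2+\|Pe\|^2-\frac{g}{1+g}\|h\|^2 .$$

On substituting (11), the terms in $h$ cancel and (9) remains.

For (10), note that $\|e_{I^c}\|^2=\sum_{i\notin I}\phi(s_i)\le M$ and $\|e-Pe\|\le\epsilon$. Hence, by (2),

$$\|e\|-\epsilon\le\|Pe\|\le\sqrt{1+\gamma}\,\|(Pe)_{I^c}\|\le\sqrt{1+\gamma}\,(\sqrt M+\epsilon).\qquad ∎$$

**Remark 3.** The map $t\mapsto t-\psi(t)$ is the firm threshold of Gao and Bruce [11], and $\phi/2$ is the Moreau envelope of Zhang's minimax concave penalty [7]. Thus $h$ is the error of the thresholded iterate, and Lemma 1 reflects the weak convexity of that penalty.

### C. Sufficient Conditions on the Parameters

**Theorem 1.** *Assume (1) and (2). Let $g>\gamma$, $0<\tau<2$, $\ell\ge1$ and $0<c<1$, and put $\rho=1-a\tau(2-\tau)\in(0,1)$. Suppose that, for some $B<M$,*

$$\|x\|^2\le M\sigma_1^2, \tag{12}$$

$$(1+g)k+\epsilon^2/\sigma_J^2\le B, \tag{13}$$

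$$(1-c^2)M\le(1-\rho^\ell)(M-B). \tag{14}$$

*Then the output of SL0 satisfies*

$$\|s_{\rm out}-s_0\|\le2\sqrt{(1+\gamma)M}\,\sigma_J+\epsilon .$$

*Proof.* We show that every iterate has cost at most $M$ at the current width. For the starting point this follows from (5) and (12).

Let $\sigma=\sigma_j$ and $E_\sigma(s)\le M$. By (4) and (6),

$$E_\sigma(s^+)\le E_\sigma(s)-\tau(2-\tau)\|P\psi(s/\sigma)\|^2 ,$$

so the cost stays at most $M$. By (9) and (13), $\|P\psi(s/\sigma)\|^2\ge a(E_\sigma(s)-B)$. Therefore

$$E_\sigma(s^+)-B\le\rho\,\big(E_\sigma(s)-B\big).$$

After $\ell$ steps the cost is at most $B+\rho^\ell(M-B)$, which is at most $c^2M$ by (14). By (7), it is at most $M$ after $\sigma$ is replaced by $c\sigma$. This completes the induction.

Finally, apply (10) at width $\sigma_J$, noting that $\epsilon\le\sqrt M\sigma_J$ by (13). ∎

**Remark 4.** The conditions can be met whenever $(2+\gamma)k<n_0$. Choose $g>\gamma$ and $B$ with $(1+g)k<B<M$. For any $\tau\in(0,2)$ and any $\ell$, including $\ell=1$, condition (14) holds once $c$ is close enough to $1$. Condition (13) lets the width decrease to a constant multiple of $\epsilon$, or arbitrarily far if $\epsilon=0$.

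## III. Completing the Convergence Analysis

Fig. 1 lists the parameters prescribed in [2, Fig. 2] for a target accuracy $\delta$.

> 1. $\Delta=\dfrac1{4m}\left(\dfrac{n_0}{2(1+\gamma)}-k\right),\qquad K=k+3m\Delta,\qquad g=\dfrac{n_0}{2K}-1.$
>
> 2. $\sigma_1=\dfrac{\|A^Tx\|}{\sqrt K},\qquad \sigma_J=\dfrac{\delta-\epsilon}{2\sqrt{m(1+g)}}.$
>
> 3. $J=\left\lceil\dfrac{\log(\sigma_1/\sigma_J)}{\log(1+\Delta/2)}\right\rceil+1,\qquad c=(\sigma_J/\sigma_1)^{1/(J-1)}.$
>
> 4. $\lambda_{\max}=\dfrac2{1+\gamma},\qquad \lambda_{\min}=\dfrac{2(g-\gamma)}{(1+\gamma)(g^2+g)},\qquad \mu=\dfrac2{\lambda_{\min}+\lambda_{\max}}.$
>
> 5. $q=\dfrac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}},\qquad \ell=\left\lceil\dfrac{\log(\Delta\sqrt{1+g}/4)}{\log q}\right\rceil.$

*Fig. 1. The parameters of [2], where $g$, $q$ and $\ell$ are written $\gamma'$, $\mathrm{CR}'$ and $L-1$.*

Line 3 presupposes $\sigma_1>\sigma_J$. Otherwise there is no decreasing sequence of widths, and we take $s_{\rm out}=A^Tx$.

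**Theorem 2** (Theorem 6 of [2]). *Assume (1), (2) and $k<n_0/(2+2\gamma)$. For every*

$$\delta>\left(\frac{4}{\Delta\sqrt{1+\gamma}}+1\right)\epsilon,$$

*SL0 with the parameters of Fig. 1 satisfies $\|s_{\rm out}-s_0\|\le\delta$.*

*Proof.* We check the conditions of Theorem 1 with $B=n_0/2$. Line 1 says that $B=(1+g)K=(1+\gamma)(K+m\Delta)$. Since $K\ge k$, $K\ge3m\Delta$ and $n_0\le m$, it follows that

$$(g-\gamma)K=(1+\gamma)m\Delta>0,\qquad M-B=B-k\ge gK,\qquad (1+g)\Delta\le\tfrac16. \tag{15}$$

**Step 1: the first and last widths.** We have $\|x\|^2=K\sigma_1^2\le M\sigma_1^2$, which is (12). The assumption on $\delta$ and (15) give

$$\epsilon^2/\sigma_J^2\le\tfrac14(1+g)(1+\gamma)m\Delta^2\le(1+g)m\Delta .$$

Since $k+m\Delta\le K$, this proves (13).

**Step 2: the step size.** Put $b=(1+g)/(1+\gamma)=1+ga$. Then $(\lambda_{\min},\lambda_{\max})=\frac2{1+g}(a,b)$, so $\tau=2/(a+b)\in(0,2)$ and $q=(b-a)/(b+a)\in(0,1)$. Consequently

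$$1-\rho=\frac{4a(a+b-1)}{(a+b)^2}=\frac{a+b-1}{b}\,(1-q^2)=\Big(1-\frac\gamma g\Big)(1-q^2).$$

Thus $\rho$ is the average of $1$ and $q^2$ with weights $\gamma/g$ and $1-\gamma/g$.

**Step 3: the number of steps.** Line 5 and (15) give $\ell\ge1$ and $q^{2\ell}\le(1+g)\Delta^2/16\le\Delta/4$. By Step 2 and convexity of $t\mapsto t^\ell$, we have $1-\rho^\ell\ge(1-\gamma/g)(1-q^{2\ell})$. So, by (15),

$$(1-\rho^\ell)(M-B)\ge(1-q^{2\ell})(g-\gamma)K\ge(1-\Delta/4)\,m\Delta .$$

On the other hand, line 3 gives $c\ge1/(1+\Delta/2)$, whence

$$(1-c^2)M\le2(1-c)m\le\frac{m\Delta}{1+\Delta/2}\le(1-\Delta/4)\,m\Delta .$$

This proves (14), and Theorem 1 yields

$$\|s_{\rm out}-s_0\|\le2\sqrt{(1+g)m}\,\sigma_J+\epsilon=\delta .$$

In the case $\sigma_1\le\sigma_J$, we have $E_{\sigma_J}(A^Tx)\le K\le M$ by (5), so (10) and (13) give the same bound directly. ∎

**Remark 5.** Each step costs $O(mn)$ operations. The number of steps $J\ell$ depends only on $\gamma$, $k/m$, $n_0/m$ and $\|x\|/(\delta-\epsilon)$. When these are fixed, the iterations cost $O(m^2)$ in total. The applications in [2] to Gaussian dictionaries and to multiple measurement vectors combine the theorem with a random-matrix bound on $\gamma(n_0)$ and with fast matrix multiplication. Those two ingredients are independent of the convergence proof, and we do not revisit them.

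## IV. Further Consequences

### A. Restricted Isometry

Suppose that $\|Ah\|^2\ge(1-\delta^{\min}_{n_0})\|h\|^2$ for all $n_0$-sparse $h$, where $\delta^{\min}_{n_0}<1$. Let $w\neq0$ be a null vector and $|I|\le n_0$. The distance from $w_I$ to the line spanned by $w$ is $\|w_I\|\|w_{I^c}\|/\|w\|$, so

$$(1-\delta^{\min}_{n_0})\|w_I\|^2\le\|Aw_I\|^2\le\|A\|_2^2\,\frac{\|w_I\|^2\|w_{I^c}\|^2}{\|w\|^2}.$$

Hence (2) holds whenever $1+\gamma\ge\|A\|_2^2/(1-\delta^{\min}_{n_0})$, as noted in [2].

Now let $k\ge1$, $\alpha>1$ and $n_0=\lceil2k\alpha\rceil$. Under the normalization $\|A\|_2=1$, the condition $\alpha\delta^{\min}_{n_0}+\|A\|_2\le\alpha$ of [2] permits $\gamma=\alpha-1$. Then $(2+\gamma)k=(1+\alpha)k<n_0$, and Remark 4 gives recovery.

### B. Asymptotic SL0

Theorems 2 and 5 of [2] concern an idealized algorithm with $g=\gamma$. It sets $s_1=A^Tx$, and obtains $s_j$ by following the exact ascent trajectory of $F_{\gamma,\sigma_j}$ from $s_{j-1}$ to its end. We use only that $s_j$ is feasible and that, for $j\ge2$,

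$$E_{\sigma_j}(s_j)\le E_{\sigma_j}(s_{j-1}),\qquad P\psi(s_j/\sigma_j)=0. \tag{16}$$

**Corollary 1.** *Assume (1), (2) and $x\ne0$. Put $K_0=n_0/(2+2\gamma)$, and let $k'>0$ satisfy $k\le k'<K_0$. Take*

$$\sigma_1=\frac{\|x\|}{\sqrt{(1+\gamma)k'}},\qquad c=\frac{2m}{2m+K_0-k'} .$$

*As long as $2\sqrt m\,\epsilon\le(1+\gamma)(k'-k)\sigma_j$, we have*

$$F_{\gamma,\sigma_j}(s_j)\ge m-k',\qquad \|s_j-s_0\|\le2\sqrt{(1+\gamma)m}\,\sigma_j+\epsilon .$$

*In particular, if $\epsilon=0$ then $s_j\to s_0$.*

*Proof.* The proof of (10) does not use $g>\gamma$. When $g=\gamma$ and $P\psi(s/\sigma)=0$, inequality (9) holds with its last term deleted, since then $Pe=Ph$ and (3) replaces (11).

We prove $E_{\sigma_j}(s_j)\le(1+\gamma)k'$, which is the first claim, by induction. The case $j=1$ follows from (5). Since $k'<K_0\le m/2$,

$$c^{-2}\le1+2(K_0-k')/m\le K_0/k' .$$

So the induction hypothesis, (7) and (16) give $E_{\sigma_j}(s_j)\le n_0/2\le M$. Therefore

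$$E_{\sigma_j}(s_j)\le(1+\gamma)k+\epsilon^2/\sigma_j^2\le(1+\gamma)k',$$

by the assumption on $\sigma_j$ and $(1+\gamma)(k'-k)\le m$. These two facts also give $\epsilon\le\sqrt m\,\sigma_j$, so the second claim follows from (10). ∎

## V. Conclusion

The recovery theorem for SL0 follows from a scalar inequality for the spline, summed over coordinates and combined with the null-space condition. The result bounds the cost by its projected gradient, and a short induction then handles both loops and the noise. This proves the theorem of [2] with its original parameters. With other parameters, it gives recovery under the weaker condition $(2+\gamma)k<n_0$. Like [2], the argument concerns spline smoothing. It uses $\psi(t)=t$ near the origin, and does not cover the Gaussian smoothing of [1].
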